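# The Efficiency Bound for the Label Frequency in High-Dimensional Logistic Regression for Positive and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the label frequency can be estimated from positive and unlabelled data when the number of predictors is proportional to the sample size. The posterior probability is logistic, the predictors are normal with known covariance, and no sparsity is assumed. There are two main results. First, we find the exact local asymptotic minimax variance. It is given by a new information matrix, the Fisher information of a scalar model plus an explicit term of rank one. Second, we attain the bound by integrating the direction of the coefficient vector out of the joint likelihood. This works even with more predictors than observations, where maximizing the joint likelihood fails. The results hold at every parameter value, for all but countably many ratios of sample size to dimension. They follow from a local asymptotic normality theorem for general binary single-index models, which also gives the efficiency bound for the signal strength in ordinary logistic regression.

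**Keywords:** Positive unlabelled learning · Logistic regression · Label frequency · Asymptotic efficiency · Proportional asymptotics

## 1 Introduction

In learning from positive and unlabelled (PU) data the class $Y\in\{0,1\}$ is hidden. We see predictors $X\in\mathbb R^p$ and an indicator $S$, which equals 1 for some positive examples and 0 for all other examples. A disease register is a typical case, as it does not distinguish undiagnosed patients from healthy people. Most PU methods need the label frequency $c=P(S=1|Y=1)$ or, equivalently, the class prior [2,3]. Its estimation is known to be difficult even in parametric models [5].

Teisseyre, Mielniczuk and Łazęcka [1] maximize the logistic PU likelihood over the coefficients and $c$ together. In their experiments this *joint method* usually estimated $c$ better than its competitors; see also [4]. For fixed $p$, maximum likelihood theory explains this and gives the smallest possible variance. That theory does not apply when $p$ is comparable to the sample size $n$. The coefficients then cannot be estimated consistently, and maximum likelihood is biased even for fully labelled data [7]. This paper finds the optimal variance in that regime, and a method which attains it.

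Our contributions are as follows. First, we prove that the likelihood integrated over the unknown direction is locally asymptotically normal, with an explicit information matrix (Theorem 1). Secondly, we deduce a lower bound for all estimators of $c$, an estimator which attains it, and confidence intervals (Theorem 2). Finally, we describe how the bound depends on $p/n$ and give conditions for computing the estimator in polynomial time.

Earlier high-dimensional work falls into three groups. The first assumes sparse coefficients and a known class prior [6]. The second estimates low-dimensional quantities without sparsity. It includes estimators of the signal strength for a known link [7–10], with root-$n$ asymptotic normality in [9], and consistent estimators of the link or its parameters [11,12]. These results do not identify the optimal variance. Integrating out the coefficients was studied in [13] for the Gaussian linear model, where the integral has a closed form. The third group computes Bayes-optimal errors when the link is known. Closest to us is the work of Barbier et al. [14], which gives the expected integrated log-likelihood at the true link up to $o(n)$. Efficiency requires comparing different links up to $o_P(1)$. To our knowledge, this has not been done before for binary regression with $p$ proportional to $n$.

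Section 2 states the assumptions and defines the information matrix. Section 3 describes the method and Sect. 4 gives the main theorems. Consequences are discussed in Sect. 5, and Sect. 6 concludes. The longer proofs are in Sect. 7.

## 2 Assumptions and a Scalar Model for PU Data

As in [1], we observe an iid sample $(x_i,S_i)$, $i=1,\dots,n$, in which labelled examples are selected completely at random from the positive ones. With $\sigma(t)=1/(1+e^{-t})$, a logistic posterior gives
$$P(S=1|X)=c\,\sigma(\alpha+\beta^TX).$$
We assume $X\sim N(0,\Sigma)$ with known nonsingular $\Sigma$, so we may take $\Sigma=I$. Write $\beta=\gamma u$ with $|u|=1$. The parameter of interest is $\theta=(c,\alpha,\gamma)\in(0,1)\times\mathbb R\times(0,\infty)$, and $u$ is an unrestricted nuisance parameter. Throughout, $n/p\to\delta\in(0,\infty)$.

Theorem 1 concerns the more general model
$$P(S=1|X)=f(\theta,u^TX),\qquad \theta\in\mathbb R^k. \tag{1}$$
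Put $f_1=f$, $f_0=1-f$ and $\ell_s=\log f_s$. A prime denotes the derivative in the second argument $z$, and $Z,\zeta,\xi$ are independent $N(0,1)$ variables. We fix $\theta_0$ and assume the following.

**(A)** For $\theta$ near $\theta_0$ the functions $\ell_s$ are smooth. Uniformly in such $\theta$, $\ell_s=O(1+|z|)$ and each partial derivative of $\ell_s$ is bounded by a polynomial in $z$. Moreover, $Ef'(\theta_0,Z)\ne0$.

The PU model $f(\theta,z)=c\sigma(\alpha+\gamma z)$ satisfies (A) at every parameter value. So does ordinary logistic regression, where $c=1$ is known.

For $\rho\in[0,1]$ and a function $G(\theta,z)$ let
$$\bar G=E_\xi\, G\big(\theta,\omega+\sqrt{1-\rho}\,\xi\big),\qquad \omega=\sqrt\rho\,\zeta .$$
In the *scalar model* one observes $(\zeta,S)$ with $P(S=1|\zeta)=\bar f$. It describes a new example projected on a direction whose squared cosine with $u$ is $\rho$. Its Fisher information for $(\theta,\rho)$, at $\theta=\theta_0$, is
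$$\begin{pmatrix}\mathcal I_{\theta\theta}&\mathcal I_{\theta\rho}\\ \mathcal I_{\theta\rho}^T&\mathcal I_{\rho\rho}\end{pmatrix}
=E\,\frac{\nabla_{\theta,\rho}\bar f\;\nabla_{\theta,\rho}\bar f^{\,T}}{\bar f(1-\bar f)} .$$
In this model $\partial_\rho$ is always taken at fixed $\zeta$, and a prime means $\partial_\omega$.

Let $H(\rho)$ be the conditional entropy of $S$ given $\zeta$ at $\theta_0$, and put
$$\Phi_\delta(\rho)=\tfrac12\{\rho+\log(1-\rho)\}-\delta H(\rho).$$
This is the potential of [14] for a normal prior. We call $\delta$ *regular* if $\Phi_\delta$ has a unique maximizer $\rho_*$ on $[0,1)$. For regular $\delta$ define
$$\boxed{\;J=\mathcal I_{\theta\theta}+\frac{\mathcal I_{\theta\rho}\,\mathcal I_{\theta\rho}^T}{D},\qquad D=\frac1{2\delta(1-\rho_*)^2}-\mathcal I_{\rho\rho},\;} \tag{2}$$
with all blocks evaluated at $\rho_*$.

**Lemma 1.** *Under (A), all but countably many $\delta$ are regular. For regular $\delta$ we have $0<\rho_*<1$ and $D>0$. The matrix $J$ is continuous in $\delta$ on the set of regular ratios.*

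## 3 Integrated Likelihood for PU Data

The joint method maximizes the likelihood over $u$. We average it instead:
$$L_n(\theta)=\int\prod_{i=1}^n f_{S_i}(\theta,u^Tx_i)\,du ,$$
where $du$ is the uniform distribution on the unit sphere. If $P_{\theta,u}$ is the law of the sample, then $L_n$ is the likelihood of $P_\theta=\int P_{\theta,u}\,du$. A statistic which is invariant under a common rotation of the $x_i$ has the same law under $P_\theta$ as under every $P_{\theta,u}$. Thus averaging places no assumption on $u$.

We need a preliminary estimator. For the PU model put
$$a_0=Ef(\theta,Z),\qquad a_1=E[Zf(\theta,Z)]>0,\qquad a_2=E[(Z^2-1)f(\theta,Z)].$$
Split the sample into three nearly equal parts. Let $\hat b_1,\hat b_2$ be the averages of $S_ix_i$ over the first two. Their expectation is $a_1u$, which is an instance of the collinearity studied in [1]. In the spirit of [8,9], define
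$$M_0=\frac1n\sum_iS_i,\qquad M_1=\hat b_1^T\hat b_2,\qquad M_2=\operatorname*{average}_{i\in\text{part 3}}\ S_i\,\hat b_1^T(x_ix_i^T-I)\hat b_2 .$$

**Lemma 2.** *In the PU model, $\theta\mapsto(a_0,a_1,a_2)$ is a diffeomorphism onto an open set. With probability tending to one, the equations $(a_0,a_1^2,a_1^2a_2)=(M_0,M_1,M_2)$ have a unique solution, and it equals $\theta_0+O_P(n^{-1/2})$.*

We improve this solution by Le Cam's one-step construction [18].

**Algorithm 1.** Integrated method

**Input:** $(x_i,S_i)$, $i=1,\dots,n$.

1. Solve the equations of Lemma 2 and round the solution to a point $\tilde\theta\in n^{-1/2}\mathbb Z^3$.
2. Let $\lambda(h)=\log L_n(\tilde\theta+h/\sqrt n)-\log L_n(\tilde\theta)$. For the coordinate vectors $e_i$, compute
$$\hat J_{ij}=\lambda(e_i)+\lambda(e_j)-\lambda(e_i+e_j),\qquad d_i=\lambda(e_i)+\hat J_{ii}/2 .$$

**Output:** $\hat\theta=(\hat c,\hat\alpha,\hat\gamma)=\tilde\theta+n^{-1/2}\hat J^{-1}d$, or a fixed value if a step is undefined.

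## 4 The Efficiency Bound

**Theorem 1.** *Assume (1) and (A), and let $\delta$ be regular. There are statistics $\Delta_n$ such that, under $P_{\theta_0}$, $\Delta_n\to N(0,J)$ in distribution and, for every bounded sequence $h_n$,*
$$\log\frac{L_n(\theta_0+h_n/\sqrt n)}{L_n(\theta_0)}=h_n^T\Delta_n-\tfrac12h_n^TJh_n+o_P(1). \tag{3}$$

**Theorem 2.** *Consider the PU model at any $\theta_0$, and let $\delta$ be regular. Then $J$ is positive definite. Put $v(\delta)=(J^{-1})_{11}$.*

*(a) Let $w\ge0$ be continuous, even and nondecreasing on $[0,\infty)$. For every sequence of estimators $T_n$ of $c$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le M/\sqrt n}\ \sup_{|u|=1}E_{\theta,u}\,w\big(\sqrt n(T_n-c)\big)\ \ge\ Ew\big(\sqrt{v(\delta)}\,Z\big).$$

*(b) Under $P_{\theta_n,u_n}$, for any $\theta_n=\theta_0+O(n^{-1/2})$ and any unit vectors $u_n$, we have $\hat J\to J$ in probability and*
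$$\sqrt n(\hat\theta-\theta_n)\to N(0,J^{-1}).$$
*In particular, $\hat c$ attains the bound in (a) for every bounded $w$, and the interval $\hat c\pm1.96\{(\hat J^{-1})_{11}/n\}^{1/2}$ has asymptotic coverage 95%.*

*Proof.* Suppose that $e^T\mathcal I_{\theta\theta}e=0$, so that $e^T\partial_\theta\bar f\equiv0$. Integrating against $1$, $\zeta$ and $\zeta^2-1$ gives $\rho_*^{j/2}e^T\partial_\theta a_j=0$ for $j=0,1,2$. By Lemma 2, $e=0$. Hence $J\succeq\mathcal I_{\theta\theta}\succ0$.

For (a), bound the supremum over $u$ from below by the average over $u$. By (3), the Hájek–Le Cam local asymptotic minimax theorem [19, Sect. 3.11] applies to the family $P_\theta$ and gives the stated inequality.

For (b), put $\tilde h=\sqrt n(\tilde\theta-\theta_0)$. With probability arbitrarily close to one, $\tilde h$ belongs to a bounded deterministic set of bounded cardinality. We may therefore use (3) at $\tilde h$ and $\tilde h+h$, which gives
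$$\lambda(h)=h^T(\Delta_n-J\tilde h)-\tfrac12h^TJh+o_P(1).$$
Thus $\hat J\to J$ and $\sqrt n(\hat\theta-\theta_0)=J^{-1}\Delta_n+o_P(1)$ under $P_{\theta_0}$. Le Cam's third lemma gives the claim under $P_{\theta_n}$. Rotation invariance gives it under $P_{\theta_n,u_n}$. ∎

The first term in (2) is the information available when examples are projected on a fixed direction of accuracy $\rho_*$. The second appears because $\theta$ and $u$ are correlated under the posterior distribution. We obtain both from the following exact Bayes risk, which is the main step towards Theorem 1.

**Proposition 1.** *Under the assumptions of Theorem 1, fix $h_0\in\mathbb R^k$ and $\tau>0$. Let $h\sim N(h_0,\tau I)$ and draw the sample from $P_{\theta_0+h/\sqrt p}$. Then*
$$E\operatorname{Cov}(h\,|\,\text{sample})\to(\tau^{-1}I+\delta J)^{-1}.$$

## 5 Consequences

### 5.1 Comparison with the Joint Method

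Let $\delta<2$. The projections of the vectors $(2S_i-1)x_i$ on $u^\perp$ are iid standard normal. By Cover's theorem [21], they lie in a common open half-space with probability tending to one. The labelled and unlabelled examples are then linearly separable, so the infimum of the joint empirical risk of [1] is 0. That risk is at least $-M_0\log c$. Hence $c\to1$ along every minimizing sequence, whatever the true label frequency is. Theorem 2 covers every regular ratio in this range.

### 5.2 The Cost of Dimension

**Corollary 1.** *Along regular ratios, as $\delta\to\infty$, $v(\delta)$ tends to the classical efficiency bound for fixed $p$. As $\delta\to0$,*
$$v(\delta)\sim\frac{2v_0^3}{a_1^4}\Big(\frac{\partial c}{\partial a_2}\Big)^2\frac1{\delta^{2}},\qquad v_0=a_0(1-a_0),$$
*where the derivative is taken in the coordinates $(a_0,a_1,a_2)$ and is nonzero.*

*Proof.* We use equation (6) below, in which $\Psi$ lies between two positive constants and $\Psi(0)=a_1^2/v_0$.

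As $\delta\to\infty$, $1-\rho_*$ is of order $1/\delta$, so $D\to\infty$ and $J$ tends to $\mathcal I_{\theta\theta}$ at $\rho=1$. This is the efficient information for fixed $p$, because the scores for $u$ are uncorrelated with those for $\theta$.

As $\delta\to0$, $\rho_*\sim\delta a_1^2/v_0$. Use $(a_0,a_1,a_2)$ as the parameter. The Taylor expansion
$$\bar f=a_0+a_1\sqrt\rho\,\zeta+\tfrac12a_2\rho(\zeta^2-1)+O(\rho^{3/2})$$
holds in $L^4$ and may be differentiated in the parameter and in $\sqrt\rho$. With $Q=\operatorname{diag}(1,\rho_*^{-1/2},\rho_*^{-1})$ it gives
$$Q\mathcal I_{\theta\theta}Q\to\operatorname{diag}(1,1,\tfrac12)/v_0,\qquad 2\sqrt{\rho_*}\,Q\mathcal I_{\theta\rho}\to(0,a_1/v_0,0)^T,\qquad 4\rho_*D\to a_1^2/v_0.$$
Hence $QJQ\to\operatorname{diag}(1,2,\frac12)/v_0$, and $\rho_*^2v(\delta)\to2v_0(\partial c/\partial a_2)^2$.

If $\partial c/\partial a_2=0$, then $\partial f/\partial a_2$ is a positive function times a nonzero affine function of $z$. This is impossible, since $\partial f/\partial a_2$ is orthogonal to $1$ and $Z$. ∎

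### 5.3 Computation

Algorithm 1 needs ten values of a $p$-dimensional integral. Let $L_n^G$ be the version of $L_n$ in which $\beta\sim N(0,\gamma^2I/p)$.

**Corollary 2.** *Let $\delta$ be regular. Using $L_n^G$ in Algorithm 1 does not change the limit law of $\hat\theta$. If*
$$c\gamma^2(1+\sqrt\delta)^2<6\sqrt3\,(1-c),$$
*an estimator with this limit law is computable in randomized polynomial time. In ordinary logistic regression, an efficient estimator of $(\alpha,\gamma)$ is computable in randomized polynomial time without this condition.*

*Proof.* $L_n^G$ averages $L_n$ over a random change of $\gamma$. After multiplication by $\sqrt n$, this change tends to $N(0,\delta\gamma^2/2)$. The likelihood ratios in (3) have mean one and are Lipschitz in $h$ in $L^1$ (Sect. 7.5). By truncation and discretization, we may therefore average the exponential of (3). The result is a Gaussian function of $h$ with the same centre $J^{-1}\Delta_n$. The proof of Theorem 2(b) then gives the same expansion of $\hat\theta$.

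The function $\log\sigma$ is concave, and the second derivative of $\log(1-c\sigma)$ is at most $c/\{6\sqrt3(1-c)\}$. The largest eigenvalue of $p^{-1}\sum_ix_ix_i^T$ tends to $(1+\sqrt\delta)^2$. Under the stated condition, with probability tending to one, the integrand is thus strongly log-concave in $\beta$ with bounded condition number. Such integrals can be computed to relative error $1/n$, with probability tending to one, in polynomial time [22]. This error changes $\hat\theta$ by $o_P(n^{-1/2})$.

When $c=1$ is known, the integrand is always strongly log-concave. The proofs of Lemma 2 and Theorem 2 apply with $M_0,M_1$ alone, since two distinct logistic curves cross at most once. ∎

## 6 Conclusions

When $p$ is proportional to $n$, the label frequency has an exact efficiency bound, given by (2). The joint likelihood attains it once the direction is integrated out. Theorem 1 uses the form of the link only through (A), so it also covers, for example, logistic regression with two unknown label-flipping probabilities.

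Three questions remain open. We do not treat non-regular ratios. Polynomial time is proved only in the cases of Corollary 2. Finally, the lower bound remains valid for unknown $\Sigma$ and for larger classes of designs, but we prove attainability only for normal predictors with known covariance.

## 7 Proofs

We use the cavity method [15], a weak Gaussian side observation [16,17], and the case of equality in the van Trees inequality [20]. The main point is that the cavity expansion can be made accurate to $o(p^{-1/2})$. It then yields two linear equations which determine the posterior covariance of $\theta$.

### 7.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In the scalar model put
$$V=1-\rho,\quad g=(\log\bar f_S)',\quad\psi=\partial_\theta\log\bar f_S,\quad\chi=\partial_\rho\log\bar f_S,\quad\Psi(\rho)=Eg^2.$$
The function $\Psi$ is bounded, and $\Psi=E[\bar f'^2/(\bar f(1-\bar f))]\ge4(Ef')^2>0$.

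Since $2\partial_\rho\bar G=\omega\bar G'/\rho-\bar G''$, Stein's lemma gives
$$2E[\partial_\rho\bar G\;\varphi(\omega)]=E[\bar G'\varphi'(\omega)]. \tag{4}$$
Taking $G=f_s$ and summing over $s$, we get $2E[\chi\varphi]=E[g\varphi']$ for $\varphi=\varphi(S,\omega)$. Also $\partial_\theta g=\psi'$ and $\partial_\rho g=\chi'-g/(2\rho)$. Therefore
$$\frac{dH}{d\rho}=-\frac\Psi2,\qquad E[g\,\partial_\theta g]=2\mathcal I_{\theta\rho},\qquad E[g\,\partial_\rho g]=2\mathcal I_{\rho\rho}-\frac{\Psi}{2\rho}, \tag{5}$$
and
$$\frac{d\Psi}{d\rho}=E[\chi g^2]+2E[g\,\partial_\rho g]=E[g^2g']+4\mathcal I_{\rho\rho}-\frac\Psi\rho .$$

The function $\Phi_\delta$ increases near 0 and tends to $-\infty$ at 1. So every maximizer is interior and satisfies
$$\delta\Psi=\rho/V,\qquad \delta\,d\Psi/d\rho\le1/V^2. \tag{6}$$
For $z=\omega+\sqrt V\xi$ we have $1+Vg'=\operatorname{Var}(z|S,\omega)/V>0$. Thus $-E[g^2g']<\Psi/V$, and at a maximizer
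$$4\delta\mathcal I_{\rho\rho}<\frac1{V^2}+\frac1V+\frac\rho{V^2}=\frac2{V^2}.$$
This says that $D>0$.

The function $\phi(\delta)=\max_\rho\Phi_\delta(\rho)$ is convex. Its one-sided derivatives are the extreme values of $-H$ over the maximizers. As $H$ is strictly decreasing, $\delta$ is regular exactly when $\phi$ is differentiable at $\delta$. This excludes at most countably many points. Finally, limits of maximizers are maximizers, which gives the continuity of $\rho_*$ and $J$. ∎

*Proof of Lemma 2.* We have $1/f=c^{-1}(1+e^{-\alpha-\gamma z})$. For two different parameters, the difference of the functions $1/f$ is a nonzero combination of at most three exponentials. By Rolle's theorem it has at most two zeros. The same holds for a derivative of $1/f$ in a nonzero direction, which is a nonzero combination of $1$, $e^{-\gamma z}$ and $ze^{-\gamma z}$.

So differences and directional derivatives of $f$ have at most two zeros. Each has, almost everywhere, the sign of some polynomial of degree at most two. It cannot then be orthogonal to all of $1,Z,Z^2$. This proves that the map is injective with nonsingular Jacobian.

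Next, $|\hat b_j|=O_P(1)$, $u^T\hat b_j=a_1+O_P(n^{-1/2})$ and $E[S(XX^T-I)]=a_2uu^T$. Given $\hat b_1$, the statistic $M_1$ has mean $a_1u^T\hat b_1$. Given $\hat b_1,\hat b_2$, the statistic $M_2$ has mean $a_2(u^T\hat b_1)(u^T\hat b_2)$. Both conditional variances are $O_P(1/n)$, and $M_0=a_0+O_P(n^{-1/2})$. It remains to apply the smooth inverse map. ∎

### 7.2 Concentration of the Posterior

From now on $\theta_0=0$. We compose $f$ with a smooth map of $\mathbb R^k$ into a small neighbourhood of 0 which is the identity near 0 and has bounded derivatives. The bounds in (A) then hold for all $\theta$. This does not affect Theorem 1, and it defines the model in Proposition 1 for the exponentially unlikely large values of $h$.

Let $h\sim N(h_0,\tau I)$ and $\theta=h/\sqrt p$, and let $u$ be uniform and independent of $h$. We add the observation
$$y_t=ptu+\sqrt p\,W_t,$$
where $W$ is an independent Brownian motion in $\mathbb R^p$. Observing the path up to time $t$ multiplies the posterior density by a factor proportional to $\exp(u^Ty_t)$.

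Let $\langle\cdot\rangle$ be the posterior expectation given $y_t$ and the first $n-1$ examples. Superscripts 1 and 2 mark independent posterior draws, and $\|\cdot\|$ is the Frobenius norm. Define
$$m=\langle u\rangle,\qquad r=|m|^2,\qquad R=(u^1)^Tu^2,\qquad C=\langle uu^T\rangle-mm^T,$$
$$\hat h=\langle h\rangle,\qquad\eta=h-\hat h,\qquad A=\langle\eta\eta^T\rangle,\qquad N=\langle\eta u^T\rangle,\qquad B=Nm .$$
A subscript $+$ means that all $n$ examples are used.

We write $a_p\prec b_p$ if $|a_p|=O(p^\varepsilon b_p)$ for every $\varepsilon>0$. A random variable is *tame* if each of its absolute moments is bounded in $p$. Products and posterior averages of tame variables are tame. If $U_1,U_2$ are tame and $E|U_1|\prec p^{-a}$, then $E|U_1U_2|\prec p^{-a}$, as one sees by splitting on $|U_2|\le p^\varepsilon$. We use this without comment.

**Lemma 3.** *Let $t_p=1/\log p$. There is a deterministic $t\in[t_p,2t_p]$ for which*
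$$E\|N\|^2+E\|N_+\|^2\prec p^{-1},\qquad E\langle(R-r)^2\rangle\prec p^{-2/3},\qquad \operatorname{sd}(r)\prec p^{-1/4}.$$

*Proof.* By Markov's inequality it is enough to prove each bound on average over $t\in[t_p,2t_p]$.

*First bound.* For a function $\varphi(h,u)$, the filtering equation is $d\langle\varphi\rangle=\sqrt p\,\langle\varphi(u-m)^T\rangle\,d\widetilde W_t$, where $\widetilde W$ is the innovation Brownian motion. Hence
$$\frac d{dt}E|\hat h|^2=pE\|N\|^2,\qquad\frac d{dt}Er=pE\|C\|^2 .$$
So $E\|N\|^2$ and $E\|C\|^2$ have averages $O(1/(pt_p))$. The same holds for $E\|N_+\|^2$.

*Second bound.* We have
$$\langle(R-r)^2\rangle=\|C\|^2+2m^TCm. \tag{7}$$
Let $l=p^{-1/3}$, and let $\tilde m$ be the value of $m$ at time $t-l$. The statistic $\tilde m^T(y_t-y_{t-l})/(pl)$ estimates $\tilde m^Tu$ with mean squared error at most $1/(pl)$. The posterior mean does at least as well, so $E[\tilde m^TC\tilde m]\le1/(pl)$. Using $|m-\tilde m|\le2$, we get
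$$E[m^TCm]\le\frac2{pl}+4\big(E|m-\tilde m|^2\big)^{1/2}\big(E\|C\|^2\big)^{1/2}.$$
By the martingale property, $E|m-\tilde m|^2$ is the increment of $Er$ over $[t-l,t]$. Its average is at most $l/t_p$. By the Cauchy–Schwarz inequality, the right side has average $O(p^{-2/3}/t_p)$.

*Third bound.* We use the convexity argument of [16]. Put $t=\kappa^2$ and write $y=p\kappa^2u+\kappa\sqrt p\,W_1$. Let $F(\kappa)$ be the logarithm of the normalizing constant of the posterior.

We first show that $\operatorname{Var}F=O(p)$. Let $F^{(i)}$ be the same quantity without example $i$. By Jensen's inequality, $|F-F^{(i)}|$ is at most the average of $|\ell_{S_i}|$ under the posterior without that example. By (A), it has bounded second moment given $(h,u)$. The Efron–Stein and Gaussian Poincaré inequalities now give $\operatorname{Var}(F|h,u)=O(p)$. The mean $E(F|h,u)$ does not depend on $u$. Its gradient in $\theta$ is
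$$\sum_iE\big[(F-F^{(i)})\,\partial_\theta\ell_{S_i}(\theta,u^Tx_i)\,\big|\,h,u\big]=O(p).$$
Since $\theta=h/\sqrt p$, this mean also has variance $O(p)$.

The function $\Xi(\kappa)=F(\kappa)/p+\kappa^2$ is convex, with derivative
$$\dot\Xi=2\kappa\,m^Tu+p^{-1/2}m^TW_1+2\kappa.$$
We have $\nabla_ym=C$ and $\operatorname{tr}C=1-r$. Gaussian integration by parts therefore gives $E\dot\Xi=\kappa(3+Er)$ and
$$\operatorname{Cov}(\dot\Xi,r)=\kappa\operatorname{Var}r+2\kappa E[m^TCm].$$
Hence $\operatorname{sd}(r)\le\operatorname{sd}(\dot\Xi)/\kappa$. Bounding $\dot\Xi$ by difference quotients gives
$$\operatorname{sd}\big(\dot\Xi(\kappa)\big)\le E\dot\Xi(\kappa+\varepsilon)-E\dot\Xi(\kappa-\varepsilon)+O(p^{-1/2}/\varepsilon).$$
Take $\varepsilon=p^{-1/4}$. As $E\dot\Xi$ is bounded, the integral of the right side over $\kappa\in[\sqrt{t_p},\sqrt{2t_p}]$ is $O(p^{-1/4})$. ∎

We fix this value of $t$.

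### 7.3 Adding One Example

Let $x=x_n$, which is independent of the posterior $\langle\cdot\rangle$. Inside brackets, a function $G$ is evaluated at $(\theta,z)$ with $z=u^Tx$. Call $G$ *admissible* if it is smooth and it and all its derivatives are polynomially bounded in $z$, uniformly in $\theta$. The variable $1/\langle f_s\rangle\le\langle1/f_s\rangle$ is tame by (A).

**Lemma 4.** *Let $G,G_1,\dots,G_j$ be admissible. With $\bar G$ evaluated at $\theta=0$, $\rho=r$ and $\omega=m^Tx$,*
$$E|\langle G\rangle-\bar G|^2+E|\langle\eta G\rangle|^2+E|\langle(u-m)G\rangle|^2\prec p^{-2/3}. \tag{8}$$
*Moreover, let $\Lambda=\prod_{i\le j}(\langle G_i\rangle/\langle f_s\rangle)$ and $\bar\Lambda=\prod_{i\le j}(\bar G_i/\bar f_s)$. Put $b_p=2\sqrt p\,EB$. Then*
$$\sqrt p\,E[\langle\eta G\rangle\Lambda]=(EA)\,E[\partial_\theta\bar G\,\bar\Lambda]+b_p\,E[\partial_\rho\bar G\,\bar\Lambda]+o(1), \tag{9}$$
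*where the barred expectations are taken in the scalar model at $\theta=0$, $\rho=Er$.*

*Proof.* Recall the following fact about a centred normal pair $(Z_1,Z_2)$ with fixed variances. The derivative of $E[\varphi_1(Z_1)\varphi_2(Z_2)]$ with respect to the covariance is $E[\varphi_1'(Z_1)\varphi_2'(Z_2)]$.

In (8) we may replace $G(\theta,z)$ by $G(0,z)$, since the difference is $p^{-1/2}$ times a tame variable. Let $K(\nu)=E[G(0,Z_1)G(0,Z_2)]$ for standard normal variables with covariance $\nu$. Its first two derivatives are bounded on $[-1,1]$. We have
$$E_x|\langle G\rangle-\bar G|^2=\langle K(R)\rangle-2\langle K(u^Tm)\rangle+K(r).$$
Expand around $r$. The constant and linear terms cancel, because $\langle R\rangle=\langle u^Tm\rangle=r$. By (7), the remainder is $O(\langle(R-r)^2\rangle)$.

For $\varphi=\eta$ or $\varphi=u-m$ we have $\langle\varphi\rangle=0$, and so
$$E_x|\langle\varphi G\rangle|^2=\langle(\varphi^1)^T\varphi^2K(R)\rangle=K'(r)\|\langle\varphi u^T\rangle\|^2+O\big(\langle|\varphi^1||\varphi^2|(R-r)^2\rangle\big).$$
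Lemma 3 and (7) now give (8).

By (8), $E|\Lambda-\bar\Lambda|^2\prec p^{-2/3}$, with $\bar\Lambda$ evaluated at $\rho=r$ and $\omega=m^Tx$. By (8) and the Cauchy–Schwarz inequality, replacing $\Lambda$ by $\bar\Lambda$ changes $E[\langle\eta G\rangle\Lambda]$ by $\prec p^{-2/3}$.

Next, $E_x[G(\theta,u^Tx)\bar\Lambda]=\Gamma(\theta,u^Tm)$. Here $\Gamma(\theta,\nu)=E[G(\theta,z)\bar\Lambda(\omega)]$ for a centred normal pair $(z,\omega)$ with variances $1,r$ and covariance $\nu$. The second derivatives of $\Gamma$ are bounded uniformly in $r$. Expanding at $(0,r)$ gives
$$\langle\eta\Gamma\rangle=p^{-1/2}A\,E[\partial_\theta\bar G\,\bar\Lambda]+B\,E[\bar G'\bar\Lambda']+O\big(\langle|\eta|\{|\theta|^2+(u^Tm-r)^2\}\rangle\big),$$
with scalar expectations at $\rho=r$. The remainder has expectation $\prec p^{-2/3}$.

Both scalar expectations are Lipschitz in $\rho\in[0,1]$. Indeed, by the heat equation, differentiation in $\rho$ only introduces further derivatives in $\omega$. By Lemma 3, replacing $r$ by $Er$ in them costs $\prec p^{-1/2}p^{-1/4}$. Multiplying by $\sqrt p$ and using (4) proves (9). ∎

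**Lemma 5.** *If $\delta$ is regular, then $Er\to\rho_*$.*

*Proof.* We use the following case of [14, Theorem 1], for a normal prior and discrete outputs. Let $\beta\sim N(0,I/p)$, and let the labels $S_i^*$ be conditionally independent with success probabilities $f(0,\beta^Tx_i)$. If $j/p\to\delta'>0$, then their conditional entropy satisfies
$$p^{-1}\operatorname{Ent}(S_1^*,\dots,S_j^*\,|\,x_1,\dots,x_j)\to-\phi(\delta'). \tag{10}$$

Couple this model with ours through $u=\beta/|\beta|$, so that $P(S_i\ne S_i^*)=O(p^{-1/2})$. By Fano's inequality for each label, replacing the $S_i^*$ by the $S_i$ changes the entropy by $o(p)$. Conditioning also on $y_t$ changes it by at most the mutual information of $u$ and $y_t$, which is at most $pt/2=o(p)$.

Let $H_i$ be the conditional entropy of $S_i$ given $x_i$, $y_t$ and the earlier examples. We have shown that $p^{-1}\sum_{i\le\delta'p}H_i\to-\phi(\delta')$ for every $\delta'$. By exchangeability, $H_i$ is nonincreasing in $i$. Comparing $H_n$ with the averages to its left and right gives $H_n\to-d\phi/d\delta=H(\rho_*)$.

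On the other hand, $H_n$ is the expected binary entropy of $\langle f\rangle$. By (8) and Lemma 3, it equals $H(Er)+o(1)$. The claim follows because $H$ is continuous and strictly decreasing. ∎

### 7.4 Proof of Proposition 1

Write $z_i=u^Tx_i$. Let $\dot\ell_i$ and $\ell_i'$ be the derivatives of $\ell_{S_i}$ in $\theta$ and $z$ at $(\theta,z_i)$. Both have mean zero given all variables other than $S_i$.

**Step 1: the two posteriors are close.** On the event $S_n=s$,
$$\hat h_+-\hat h=\frac{\langle\eta f_s\rangle}{\langle f_s\rangle},\qquad m_+-m=\frac{\langle(u-m)f_s\rangle}{\langle f_s\rangle}.$$
By (8), both have $L^2$ norm $\prec p^{-1/3}$. Hence $EA_+=EA+o(1)$. Also, by Lemma 3,
$$EB_+-EB=E[N_+(m_+-m)]-E[(\hat h_+-\hat h)(u^Tm-r)]\prec p^{-2/3}.$$
Thus $2\sqrt p\,EB_+=b_p+o(1)$.

**Step 2: integration by parts in $h$.** The gradient in $h$ of the log posterior density is $-(h-h_0)/\tau+p^{-1/2}\sum_i\dot\ell_i$. Integration by parts and exchangeability give
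$$I=\tau^{-1}EA_+-np^{-1/2}E[(h-\hat h_+)\dot\ell_n^T].$$
Since $E[(h-\hat h)\dot\ell_n^T]=0$, this becomes
$$I=\tau^{-1}EA_++\frac np\sqrt p\sum_sE\Big[\langle\eta f_s\rangle\frac{\langle\partial_\theta f_s\rangle^T}{\langle f_s\rangle}\Big].$$
Apply (9) and Lemma 5. With all scalar quantities now evaluated at $\rho=\rho_*$,
$$I=(EA)(\tau^{-1}I+\delta\mathcal I_{\theta\theta})+\delta\,b_p\mathcal I_{\theta\rho}^T+o(1+|b_p|). \tag{11}$$

**Step 3: integration by parts in $u$.** For a fixed vector $e$, the vector field $(I-uu^T)e$ on the sphere has divergence $-(p-1)e^Tu$. Use this under the full posterior, with the rows of $N_+$ in place of $e$:
$$(p-1)EB_+=E\Big[N_+(I-uu^T)\Big(\sum_i\ell_i'x_i+\sqrt p\,W_t\Big)\Big].$$
The variable $\sum_i\ell_i'z_i+\sqrt p\,u^TW_t$ has $L^2$ norm $O(\sqrt p)$. By Lemma 3, the part containing $uu^T$ is therefore $\prec1$. Gaussian integration by parts gives
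$$\sqrt p\,E[N_+W_t]=pt\,E\big\langle(h-\hat h_+)|u-m_+|^2\big\rangle_+=-2pt\,EB_+ .$$
Divide by $\sqrt p$, and use $t\to0$, exchangeability and Step 1:
$$\tfrac12b_p=\frac np\sqrt p\,E[\ell_n'N_+x_n]+o(1+|b_p|). \tag{12}$$

The vector $N_+x_n$ is the covariance of $h$ and $z_n$ under the full posterior. Hence
$$E[\ell_n'N_+x_n]=\sum_sE\Big[\langle\eta zf_s\rangle\frac{\langle f_s'\rangle}{\langle f_s\rangle}-\langle\eta f_s\rangle\frac{\langle zf_s\rangle\langle f_s'\rangle}{\langle f_s\rangle^2}\Big].$$
In the scalar model put $\mu=\overline{zf_S}/\bar f_S=\omega+Vg$. Apply (9) to both terms and use the quotient rule:
$$\sqrt p\,E[\ell_n'N_+x_n]=(EA)\,E[g\,\partial_\theta\mu]+b_pE[g\,\partial_\rho\mu]+o(1+|b_p|).$$
By (5) and $E[g|\omega]=0$,
$$E[g\,\partial_\theta\mu]=2V\mathcal I_{\theta\rho},\qquad E[g\,\partial_\rho\mu]=2V\mathcal I_{\rho\rho}-\Psi-\frac{V\Psi}{2\rho}.$$
By (6), $\frac12-\delta E[g\,\partial_\rho\mu]=1/V-2\delta V\mathcal I_{\rho\rho}=2\delta VD$. So (12) reads
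$$D\,b_p=(EA)\,\mathcal I_{\theta\rho}+o(1+|b_p|).$$
As $D>0$ and $EA$ is bounded, $b_p$ is bounded. Substituting in (11) gives $I=(EA)(\tau^{-1}I+\delta J)+o(1)$. Therefore
$$EA_+\to(\tau^{-1}I+\delta J)^{-1}. \tag{13}$$

**Step 4: removing $y_t$.** Removing $y_t$ can only increase the expected posterior covariance, so (13) gives the required lower bound.

For the upper bound take a regular $\delta'<\delta$. Keep $\lfloor\delta'p\rfloor$ examples, and choose $t$ by Lemma 3 for that sample size. We simulate $y_t$ from the remaining $n'$ examples, where $n'$ is of order $p$.

Let $a_0=Ef(0,Z)$ and $a_1=Ef'(0,Z)\ne0$. Summing over the remaining examples, put
$$U=\frac{\sum_i(S_i-a_0)x_i}{\{\sum_i(S_i-a_0)^2\}^{1/2}},\qquad U_0=a_1\Big\{\frac{n'}{a_0(1-a_0)}\Big\}^{1/2}.$$
Given $(h,u)$, the projection of $U$ on $u^\perp$ is standard normal and independent of $u^TU$. Moreover, $u^TU=U_0+O_P(1)$.

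Let $\varepsilon_p=\sqrt{pt}/U_0$, which tends to 0. Put $\tilde y=\varepsilon_pU+(1-\varepsilon_p^2)^{1/2}W'$, with an independent $W'\sim N(0,I)$. Given $(h,u,u^TU)$,
$$\tilde y\sim N\big(\{\sqrt{pt}+o_P(1)\}u,\ I-\varepsilon_p^2uu^T\big),\qquad\text{whereas}\qquad y_t/\sqrt{pt}\sim N(\sqrt{pt}\,u,I).$$
These laws differ only along $u$. Replacing $y_t$ by $\sqrt{pt}\,\tilde y$ thus changes its joint law with $h$ and the retained examples by $o(1)$ in total variation.

Use the posterior mean from (13) with this simulated input, truncated at a large constant. Since $h$ has bounded fourth moments, its asymptotic risk is arbitrarily close to $(\tau^{-1}I+\delta'J(\delta'))^{-1}$. Let $\delta'\uparrow\delta$ and use Lemma 1. ∎

### 7.5 Proof of Theorem 1

Write $P^a=P_{a/\sqrt p}$. The likelihood ratio of the joint laws of $u$ and the sample is that of $n$ iid pairs $(z_i,S_i)$ from a fixed smooth model with bounded information. Passing to marginals, we see that $P^a$ and $P^0$ are mutually contiguous for each $a$, and that uniformly in $p$,
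$$\|P^a-P^{a'}\|_{TV}=O(|a-a'|). \tag{14}$$

Let $a\sim N(0,I)$ and $h|a\sim N(a,\varepsilon I)$, and draw the sample $\mathcal D$ from $P^h$. Let $Q_a$ be the density of $\mathcal D$ given $a$. Then
$$\nabla_a\log Q_a=\varepsilon^{-1}E(h-a\,|\,a,\mathcal D).$$
By Proposition 1 with $h_0=a$ and $\tau=\varepsilon$, and by dominated convergence, the second moment matrix of this score tends to
$$\varepsilon^{-2}\{\varepsilon I-(\varepsilon^{-1}I+\delta J)^{-1}\}=\delta J(I+\varepsilon\delta J)^{-1}.$$
Put $M=I+\delta J$. We have $E\operatorname{Cov}(a|\mathcal D)=E\operatorname{Cov}(h|\mathcal D)+O(\varepsilon)$. By Proposition 1 with $h_0=0$ and $\tau=1+\varepsilon$, this equals $M^{-1}+O(\varepsilon)+o(1)$.

Now let $\varepsilon\to0$ sufficiently slowly with $p$. Let $\hat a=E(a|\mathcal D)$, and let $T=-a+\nabla_a\log Q_a$ be the gradient of the log posterior density of $a$. Then
$$E[TT^T]\to M,\qquad E[(a-\hat a)(a-\hat a)^T]\to M^{-1},\qquad E[T(a-\hat a)^T]=-I,$$
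the last by integration by parts. Expanding the square gives
$$E|T+M(a-\hat a)|^2\to0.$$
The left side is the expected Fisher information of the posterior relative to $N(\hat a,M^{-1})$. By the Gaussian logarithmic Sobolev inequality and Pinsker's inequality, the expected total variation distance between these two laws tends to zero.

By (14), $Q_a$ is within $O(\sqrt\varepsilon)$ of $P^a$ in total variation. Put $\mathcal L(a)=dP^a/dP^0$ and $\Delta=M\hat a$. Let $\bar Q$ be the marginal law of $\mathcal D$, and put
$$\Omega=\frac{d\bar Q}{dP^0}(\det M)^{1/2}e^{-\hat a^TM\hat a/2}.$$
The convergence in total variation now reads
$$E_{P^0}\int\Big|\mathcal L(a)-\Omega\exp\big(a^T\Delta-\tfrac\delta2a^TJa\big)\Big|\,N(0,I)(da)\to0. \tag{15}$$

Under $P^0$ the variable $\Omega$ has bounded mean. The vector $\Delta$ is tight under $\bar Q$, and hence under $P^0$. Indeed, if events have $\bar Q$-probability tending to zero, then every subsequence has a further subsequence along which their $P^a$-probability tends to zero for some fixed $a$. Contiguity then applies.

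So the second term in (15) is locally Lipschitz in $a$ with constant $O_P(1)$. The first term is Lipschitz in $L^1(P^0)$ by (14). Averaging over small balls shows that their difference tends to zero in probability along every bounded sequence $a_p$. At $a=0$ this gives $\Omega\to1$. Consequently
$$\log\mathcal L(a_p)=a_p^T\Delta-\tfrac\delta2a_p^TJa_p+o_P(1).$$

By contiguity and Le Cam's first lemma, every weak limit of $\Delta$ has moment generating function $\exp(\delta a^TJa/2)$. Thus $\Delta\to N(0,\delta J)$. Taking $a_p=\sqrt{p/n}\,h_n$ and $\Delta_n=\sqrt{p/n}\,\Delta$ proves (3). ∎
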